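# On Locally Fair Epsilon Nets: Tight Size Bounds for Disks and Three-Dimensional Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehghankar, Sintos and Asudeh construct ε-nets of size $O(\frac1\varepsilon\log\frac1\varepsilon)$, in bounded VC dimension, whose demographic composition matches that of the data. A user, however, sees only the net points inside one query. We call an ε-net *α-locally fair* if, in every range where a group has at least $\varepsilon n$ of the $n$ data points, that group's share of the net points is at least α times its share of the data points.

For $\alpha\le 4/5$, size $O(\frac1\varepsilon\log\frac1\varepsilon)$ still suffices, and we determine how far it can be lowered. For unit disks, disks, and halfspaces in $\mathbb R^3$, the worst-case size is
$$\Theta\Big(\tfrac1\varepsilon\big(1+\alpha^2\log\tfrac1\varepsilon\big)\Big).$$
For axis-parallel boxes in $\mathbb R^3$, it is $\Theta(\frac1\varepsilon(\log\log\frac1\varepsilon+\alpha\log\frac1\varepsilon))$. The upper bounds allow any number of groups, and the lower bounds use two groups of equal size. In particular, linear-size nets for disks can be guaranteed exactly when $\alpha=O(1/\sqrt{\log(1/\varepsilon)})$. For planar rectangles, our bounds match up to a $\log\log\frac1\varepsilon$ factor when about $\log\frac1\varepsilon$ groups are allowed.

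## 1 Introduction

### 1.1 Motivation

An ε-net is a summary of a dataset that has a point in every large query range. Dehghankar, Sintos and Asudeh [1] observed that such a summary decides who gets seen. On an interactive map, for instance, only the businesses in the net are displayed. They therefore require each demographic group to have the same proportion in the net as in the data. Under assumptions on the group sizes, they obtain such nets of size $O(\frac1\varepsilon\log\frac1\varepsilon)$ in bounded VC dimension. Zhou, Zhao, Cai and Zhang [2] later reached this size by stratified sampling.

This guarantee concerns the whole net, and it can hold while individual answers are skewed.

**Example.** A city has two neighborhoods of equal size. In each, half of the restaurants are red and half are blue. A summary takes ten red restaurants from the first neighborhood and ten blue ones from the second. It satisfies demographic parity exactly, yet a user who looks at either neighborhood sees only one color.

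There are thus two natural ways to improve on [1]. One is to ask for approximate parity inside each large query. The other is to use geometry to shrink the net. Each is possible separately. A random sample achieves the first (Lemma 7). For the second, disks have ε-nets of size $O(1/\varepsilon)$ [3], and with two equal groups we can pad such a net to exact parity by at most doubling it.

We show that the two improvements are incompatible, already for unit disks, and we find the exact trade-off between them.

### 1.2 Technical Contributions

Table 1 lists our results. Here $L=\ln(1/\varepsilon)$, ε is sufficiently small, and $0<\alpha\le4/5$.

| Ranges | Ordinary ε-net | α-locally fair ε-net | Groups in the lower bound |
|---|---|---|---|
| Unit disks, disks, halfspaces in $\mathbb R^3$ | $\Theta(1/\varepsilon)$ | $\Theta((1+\alpha^2L)/\varepsilon)$ | two, equal |
| Boxes in $\mathbb R^3$ | $\Theta((\ln L)/\varepsilon)$ | $\Theta((\ln L+\alpha L)/\varepsilon)$ | two, equal |
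| Rectangles in $\mathbb R^2$ | $\Theta((\ln L)/\varepsilon)$ | $O((\ln L+\alpha L)/\varepsilon)$ and $\Omega(\frac\alpha\varepsilon\min\{k,\frac L{\ln L}\})$ | $k$ equal, $2\le k\le\frac12\varepsilon^{-1/2}$ |

*Table 1: Worst-case sizes. The second column is from [3, 4, 5]. All upper bounds hold for any number of groups.*

For constant α, the size $O(\frac1\varepsilon\log\frac1\varepsilon)$ is therefore optimal in the first two rows. These lower bounds concern local fairness, which we introduce here. They are not lower bounds for global parity alone.

The lower bounds start from a hypergraph of Pálvölgyi [11], which Pach and Pálvölgyi realized with unit disks [12]. It forces every ε-net to have about $L$ points in one small range. Such a crowded spot costs an ordinary net almost nothing. We show that local fairness spreads it over a constant fraction of the data. Each step of the spreading loses a factor α, and we use one step for boxes and two for disks.

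The upper bound for disks shows that the second step cannot be avoided. It uses two nested samples, at rates about α and $\alpha^2$, and switches to the denser one only near crowded ranges.

### 1.3 Paper Organization

Section 2 defines the problem, and Section 3 states the known results we use. Section 4 treats disks and halfspaces, and Section 5 treats boxes and rectangles. Section 6 adds exact global parity to the upper bounds when the group proportions are fixed. Related work appears in Section 7, and open questions in Section 8.

## 2 Preliminaries

### 2.1 Notations

A range space $(X,\mathcal R)$ consists of a set $X$ of $n$ points and a family of subsets of $X$, called ranges. We identify a closed geometric region with the set of points of $X$ in it. Boxes and rectangles are axis-parallel. The *traces* on $Z\subseteq X$ are the sets $R\cap Z$ with $R\in\mathcal R$.

The set $X$ is partitioned into groups $X_1,\dots,X_k$. Put $\mathcal G=\{X,X_1,\dots,X_k\}$, so that each point lies in at most two members of $\mathcal G$. A *piece* of a range $R$ is a set $R\cap G$ with $G\in\mathcal G$.

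### 2.2 Definitions

A set $N\subseteq X$ is an *ε-net* if it meets every range with at least $\varepsilon n$ points. Following [1], it satisfies *demographic parity* if $|N\cap X_c|/|N|=|X_c|/n$ for every group $c$.

**Definition (local fairness).** An ε-net $N$ is *α-locally fair* if, for every range $R$ and every group $c$ with $|R\cap X_c|\ge\varepsilon n$,
$$\frac{|N\cap R\cap X_c|}{|N\cap R|}\ \ge\ \alpha\,\frac{|R\cap X_c|}{|R|}.$$

Equivalently, the group's selection rate within $R$ is at least α times the overall selection rate within $R$. The value $\alpha=4/5$ is in the spirit of the four-fifths rule for disparate impact [18]. Some threshold on $|R\cap X_c|$ is needed, since otherwise a point that is the only member of its group in a large range would always have to be selected.

### 2.3 Problem

For a family of ranges, we ask for the minimum size of an α-locally fair ε-net, in the worst case over point sets and groups.

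Enlarging the family makes the problem harder. The lifting $(x,y)\mapsto(x,y,x^2+y^2)$ turns disks into halfspaces. For the first row of Table 1, it therefore suffices to prove the lower bound for unit disks and the upper bound for halfspaces in $\mathbb R^3$.

**Assumptions.** Throughout, $0<\varepsilon\le2^{-16}$, $0<\alpha\le4/5$ and $L=\ln(1/\varepsilon)$. Outside Section 6, hidden constants do not depend on ε, α, $n$ or the groups.

## 3 Background

**Theorem 1 (relative approximations [6, 7, 8]).** There is an absolute constant $C$ with the following property. Let $(X,\mathcal R)$ have VC dimension at most $d$, where $d\ge1$. Let $0<\delta<1/2$, and let λ be an integer with $CdL/(\varepsilon\delta^2)\le\lambda\le n$. Then some $A\subseteq X$ of size λ satisfies
$$\Big|\frac{|A\cap R|}{\lambda}-\frac{|R|}{n}\Big|\le\delta\max\Big\{\frac{|R|}{n},\varepsilon\Big\}\qquad\text{for all }R\in\mathcal R.$$

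Call a range space *φ-sparse* if, for every subset $Z$ and every integer $s\ge1$, there are at most $\varphi|Z|s^2$ nonempty traces on $Z$ of size at most $s$.

**Theorem 2 (halfspaces in $\mathbb R^3$ [9, 10]).** There are absolute constants $\varphi_0$ and $C_1\ge2$ such that:

- (a) Halfspaces on any finite set in $\mathbb R^3$ form a $\varphi_0$-sparse range space.
- (b) For every finite $Z\subset\mathbb R^3$ and every integer $1\le s<2|Z|$, there are at most $C_1|Z|/s$ subsets of $Z$, each of size at most $C_1s$, such that every halfspace trace of size at most $s$ lies in one of them.

Part (a) is the Clarkson–Shor bound. Part (b) is the dual form of Matoušek's shallow cutting lemma, and we call its subsets the *containers of scale $s$*. General position is not needed, because every halfspace trace survives a sufficiently small perturbation of the points.

**Theorem 3 (Pach and Tardos [5]).** For every small ε and all sufficiently large $n$, there are $n$ points in the plane on which every ε-net for rectangles has size $\Omega((\ln L)/\varepsilon)$.

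## 4 Locally Fair ε-nets for Disks and Halfspaces

### 4.1 A Lower Bound for Unit Disks

Let $h=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$, so that $h\ge8$. Let $n\ge h/\varepsilon$ be even, and put
$$w=\lceil\varepsilon n/h\rceil,\qquad M=\lfloor1/(8\varepsilon)\rfloor.$$
Then $\varepsilon n\le hw\le2\varepsilon n$.

**The tree.** A *node* is a binary string of length less than $2h$, and a *leaf* is a binary string of length $2h$. For a leaf $z$, let $U(z)$ be the set of proper prefixes of $z$ that are followed in $z$ by a 1. Let $D(z)$ be the set of those followed by a 0. Thus $|U(z)|+|D(z)|=2h$.

Each node receives a cluster of $w$ red points. This uses fewer than $4^hw\le2n/h\le n/4$ points. The next lemma is the argument of [11], stated for nets.

**Lemma 4.** Suppose that for every leaf $z$, some range consists exactly of the clusters of $D(z)$. Then for every ε-net $N$ there is a leaf $z$ such that $N$ has at least $h$ points in the clusters of $U(z)$.

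*Proof.* Build $z$ one symbol at a time. Append 1 if $N$ meets the cluster of the current prefix, and append 0 otherwise. The net misses all clusters of $D(z)$, so $|D(z)|w<\varepsilon n\le hw$. Hence $|U(z)|>h$, and $N$ meets every cluster of $U(z)$. ∎

The tree can be drawn with pairs of touching unit disks, as in [12]. We give explicit coordinates. For a node or leaf $v$, put
$$p(v)=\sum_{i=1}^{|v|}(2v_i-1)\Big(10^{-i},\,-\tfrac34\cdot100^{-i}\Big).$$
All these points are within distance $1/8$ of the origin. For a leaf $z$, let $\Delta^+(z)$ and $\Delta^-(z)$ be the unit disks centered at $p(z)+(0,1)$ and $p(z)-(0,1)$.

**Lemma 5.** Let $v$ be a node and $z$ a leaf. Then $p(v)\in\Delta^+(z)$ if and only if $v\in U(z)$, and $p(v)\in\Delta^-(z)$ if and only if $v\in D(z)$. The point $p(v)$ lies on neither boundary circle.

*Proof.* Write $(x,y)=p(v)-p(z)$. Then $p(v)\in\Delta^\pm(z)$ if and only if $x^2+y^2\le\pm2y$. We use
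$$\sum_{j>i}10^{-j}=10^{-i}/9,\qquad\sum_{j>i}100^{-j}=100^{-i}/99.$$

Suppose that $v$ is a prefix of $z$. Put $i=|v|+1$ and $\theta=100^{-i}$. Then $y$ has the sign of $2z_i-1$, and
$$x^2\le(\tfrac{10}9)^2\theta<1.24\,\theta,\qquad y^2\le\theta^2\le0.01\,\theta,\qquad 2|y|\ge\tfrac32\cdot\tfrac{98}{99}\,\theta>1.48\,\theta.$$
So $p(v)$ is strictly inside $\Delta^+(z)$ if $z_i=1$, and strictly inside $\Delta^-(z)$ if $z_i=0$. It is strictly outside the other disk.

Otherwise, let $i$ be the first position where $v$ and $z$ differ, and again put $\theta=100^{-i}$. Then
$$x^2\ge(\tfrac{16}9)^2\theta>3.16\,\theta,\qquad 2|y|\le3\cdot\tfrac{100}{99}\,\theta<3.04\,\theta.$$
So $p(v)$ is strictly outside both disks. ∎

**Construction.** Place the cluster of node $v$ at $p(v)$. Then add the following clusters.

- The *hub* has $hw$ blue points and is placed at $o=(0,1)$.
- There are $M$ *satellites*, each with $hw$ red points. Satellite $j$ is placed at $o+re_j$. Here $e_1,\dots,e_M$ are distinct unit vectors with second coordinate at least $1/2$, and $r\in(3/2,2)$ is sufficiently close to 2.

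The hub is inside every $\Delta^+(z)$ and outside every $\Delta^-(z)$. The satellites are outside all these disks.

Let $E_j$ be the unit disk centered at $o+\frac r2e_j$. Its interior contains the hub and satellite $j$. It avoids the tree, since its center has height at least $11/8$. It also avoids the other satellites when $r$ is close to 2, since $\|2e_i-e_j\|>1$ for $i\ne j$.

All these relations are strict, so each cluster can consist of distinct points near its site. So far we have used at most $n/4+Mhw\le n/2$ red points and at most $n/2$ blue points. Add points far from all the disks above until each color has exactly $n/2$.

**Theorem 6.** For every even $n\ge h/\varepsilon$, there are $n$ points in the plane, half red and half blue, on which every α-locally fair ε-net for unit disks has size at least
$$M\cdot\max\{1,\alpha^2h/6\}=\Omega\big((1+\alpha^2L)/\varepsilon\big).$$

*Proof.* Let $N$ be such a net. By Lemmas 4 and 5, some $\Delta^+(z)$ contains at least $h$ points of $N$. This disk contains at most $2hw$ red points, and its blue points are the $hw\ge\varepsilon n$ points of the hub. The blue share is thus at least $1/3$. By local fairness, $N$ has at least $\alpha h/3$ points in the hub.

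Each $E_j$ therefore contains at least $\alpha h/3$ points of $N$. The red points of $E_j$ are the $hw\ge\varepsilon n$ points of satellite $j$, and their share is $1/2$. So $N$ has at least $\alpha^2h/6$ points in satellite $j$, and in particular at least one. Sum over the $M$ satellites. ∎

The same proof gives a concrete statement about small nets. On this point set, every ε-net of size at most $K/\varepsilon$ leaves a unit disk in which some group has at least $\varepsilon n$ points and at least a third of the data, but only an $O(\sqrt{K/L})$ fraction of the net points.

### 4.2 Sampling Tools

We first pass to a sample of size $O(L/\varepsilon)$.

**Lemma 7.** Let $(X,\mathcal R)$ have VC dimension $O(1)$, with arbitrary groups. There is a set $A\subseteq X$ of size $O(L/\varepsilon)$ such that, with $\sigma=|A|/n$,
$$0.9\,\sigma|P|\le|A\cap P|\le1.1\,\sigma|P|\qquad\text{for every piece $P$ with }|P|\ge\varepsilon n.\tag{1}$$
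Any nonempty set $A$ satisfying (1) is a $\frac45$-locally fair ε-net.

*Proof.* A set of $j$ points meets at most $j+1$ members of $\mathcal G$. By Sauer's lemma, the pieces have at most $O(j^{O(1)})$ traces on it. Their VC dimension is therefore $O(1)$, independently of $k$. Apply Theorem 1 to the pieces with $\delta=1/10$. If the required sample size exceeds $n$, take $A=X$. The last claim follows because each range is a piece of itself and $0.9/1.1>4/5$. ∎

Fix this set $A$ and put $t=0.9\,\varepsilon|A|$. For an absolute constant $C_0\ge1$,
$$t\le C_0L,\qquad |A|\le2t/\varepsilon.$$
Call a piece $P$ *large* if $|A\cap P|\ge t$. For $N\subseteq A$, write $\operatorname{rate}(Z)=|N\cap Z|/|A\cap Z|$.

**Lemma 8.** Let $N\subseteq A$. Suppose that every large piece $P$ of every range $R$ satisfies $\operatorname{rate}(P)>0$ and $\operatorname{rate}(P)\ge2\alpha\operatorname{rate}(R)$. Then $N$ is an α-locally fair ε-net of $X$.

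*Proof.* By (1), every piece with at least $\varepsilon n$ points is large. In particular, $N$ is an ε-net. For such a piece $P$ of $R$,
$$\frac{|N\cap P|}{|N\cap R|}\ge2\alpha\,\frac{|A\cap P|}{|A\cap R|}\ge2\alpha\cdot\frac9{11}\cdot\frac{|P|}{|R|}\ge\alpha\,\frac{|P|}{|R|}.\qquad∎$$

The next two lemmas adapt quasi-uniform sampling [14, 15, 16]. We need the number of selected points in a range to be proportional to its size, so we include the proofs.

**Lemma 9 (repair).** Let $(Y,\mathcal F)$ be φ-sparse. Let $q>0$, $0<\rho\le1/2$, $0<\eta<1$ and $\beta=\eta^2\rho/2$. Let $S$ contain each point of $Y$ independently with probability ρ. There is a set $F\subseteq Y$, determined by $S$, such that:

- (i) for every outcome, $|(S\cup F)\cap R|\ge(1-\eta)\rho|R|$ for all $R\in\mathcal F$ with $|R|\ge q$;
- (ii) each point lies in $F$ with probability $O(\varphi\beta^{-4}e^{-\beta q/4})$.

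*Proof.* Give a set $T$ the weight $e^{-\beta|T|}$ if $|T|\ge q/2$, and weight 0 otherwise. Let $Z\subseteq Y$ be nonempty. For $p\in Z$, consider the total weight of the traces on $Z$ that contain $p$. By sparsity, its average over $p\in Z$ is at most
$$W:=\varphi\sum_{s\ge q/2}s^3e^{-\beta s}\le\varphi e^{-\beta q/4}\sum_{s\ge1}s^3e^{-\beta s/2}=O(\varphi\beta^{-4}e^{-\beta q/4}).$$
Repeatedly remove a point whose total is at most $W$, and list the points in reverse order of removal as $p_1,p_2,\dots$. Then the traces on $\{p_1,\dots,p_i\}$ that contain $p_i$ have total weight at most $W$.

Put $p_i$ in $F$ if one of these traces $T$ has $|T|\ge q/2$ and $|S\cap T|<(1-\eta)\rho|T|$. By the Chernoff bound, a given $T$ has this property with probability at most its weight. This proves (ii).

For (i), let $T$ be the initial segment of $R$ that ends at the last point of $R$ outside $F$. If there is no such point, let $T=\emptyset$. In both cases $R\setminus T\subseteq F$.

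If $|T|<q/2$, then $|F\cap R|\ge|R|/2\ge\rho|R|$. Otherwise $|S\cap T|\ge(1-\eta)\rho|T|$, because the last point of $T$ is not in $F$. Adding the points of $R\setminus T$ gives the claim. ∎

**Lemma 10 (thinning).** There is an absolute constant $m_0$ with the following property. Let $(Y,\mathcal F)$ be $\varphi_0$-sparse, $q>0$ and $m\ge m_0$. Then some $Y'\subseteq Y$ of size $O(m|Y|/q)$ satisfies
$$|Y'\cap R|\ge\min\{1,m/q\}\,|R|\qquad\text{for all $R\in\mathcal F$ with }|R|\ge q.$$

*Proof.* If $q<4m$, take $Y'=Y$. Otherwise start from $Y_0=Y$ and $q_0=q$. While $q_i\ge4m$, apply Lemma 9 to $Y_i$ with threshold $q_i$, rate $1/2$ and $\eta_i=q_i^{-1/3}$.

The probability in (ii) is $O(q_i^{8/3}\exp(-q_i^{1/3}/16))$. For large $m_0$, this is at most $\eta_i/2$, and also $\eta_i\le1/2$. Hence some outcome $Y_{i+1}=S\cup F$ has size at most $(1+\eta_i)|Y_i|/2$. Put $q_{i+1}=(1-\eta_i)q_i/2$.

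By induction, $|Y_i\cap R|\ge(q_i/q)|R|\ge q_i$ whenever $|R|\ge q$. The process stops at an index $j$ with $m\le q_j<4m$, and
$$|Y_j|\le\frac{q_j}{q}\,|Y|\prod_{i<j}\frac{1+\eta_i}{1-\eta_i}.$$
The $\eta_i$ increase by a factor of at least $2^{1/3}$ per step and are at most $1/2$. So the product is $O(1)$, and we take $Y'=Y_j$. ∎

### 4.3 A Two-Level Algorithm

Let the ranges be halfspaces in $\mathbb R^3$. Thinning $A$ to a rate of about α would satisfy Lemma 8, simply because no rate exceeds 1. To reach the rate $\alpha^2$, we locate the ranges in which a first sample is too dense and treat them separately.

**Algorithm.** Replace α by $\max\{\alpha,L^{-1/2}\}$. This changes $1+\alpha^2L$ by a factor of at most 2. If now $\alpha>1/(24C_1)$, return $A$. It is $\frac45$-locally fair and has size $O(\alpha^2L/\varepsilon)$. Otherwise put $u=4C_0\alpha L$, so that $u/t\ge4\alpha$ and $u\ge4\sqrt L$, and proceed as follows.

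1. *Dense level.* If $u/t>1/2$, set $\rho=1$ and $B=A$. Otherwise set $\rho=u/t$, and sample $S\subseteq A$ at rate ρ. For each $G\in\mathcal G$, apply Lemma 9 to $A\cap G$ with the sample $S\cap G$, threshold $t$ and $\eta=1/2$. Let $F$ be the union of the repair sets, and let $B=S\cup F$.
2. *Sparse level.* Put $m=m_0+12C_1\alpha\rho t$. For each $G\in\mathcal G$, apply Lemma 10 to $B\cap G$ with $q=\rho t/2$. Let $N_1$ be the union of the resulting sets.
3. *Promotion.* For each power of two $s\ge1$ with $t\le s<2|A|$, take the containers of scale $s$ for $A$. Call such a container $Q$ *crowded* if $|B\cap Q|>3C_1\rho s$. Let $N_2$ be the union of $B\cap Q$ over all crowded containers.
4. Return $N_1\cup N_2$.

**Correctness and size analysis.** In both cases of Step 1, we have $\rho t\le2u$, $\rho\ge4\alpha$, and
$$|B\cap P|\ge\tfrac\rho2\,|A\cap P|\qquad\text{for every large piece }P.\tag{2}$$

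**Lemma 11.** Every set $N$ with $N_1\cup N_2\subseteq N\subseteq B$ is an α-locally fair ε-net.

*Proof.* We check the conditions of Lemma 8. Let $P$ be a large piece of a range $R$. By (2), $|B\cap P|\ge q$. Also $m/q\ge24C_1\alpha$, and $24C_1\alpha\le1$. So Lemma 10 and (2) give
$$\operatorname{rate}(P)\ge24C_1\alpha\cdot\tfrac\rho2=12C_1\alpha\rho>0.\tag{3}$$

Choose the power of two $s$ with $|A\cap R|\le s<2|A\cap R|$. It is one of the scales of Step 3. Let $Q$ be a container of this scale that contains $A\cap R$.

If $Q$ is not crowded, then $\operatorname{rate}(R)\le3C_1\rho s/|A\cap R|\le6C_1\rho$. By (3), $\operatorname{rate}(P)\ge2\alpha\operatorname{rate}(R)$.

If $Q$ is crowded, then $B\cap P\subseteq N_2$. By (2), $\operatorname{rate}(P)\ge\rho/2\ge2\alpha\ge2\alpha\operatorname{rate}(R)$. ∎

**Lemma 12.** The expected size of $N_1\cup N_2$ is $O(m/\varepsilon)$, and $m=O(1+\alpha^2L)$.

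*Proof.* The bound on $m$ follows from $\rho t\le2u$. Each point lies in at most two members of $\mathcal G$, so Lemma 10 gives
$$|N_1|=O\big(m|B|/(\rho t)\big).$$
If $\rho=1$, this is $O(m/\varepsilon)$, and no container is crowded.

Suppose instead that $\rho=u/t$. Then $\rho\ge L^{-1/2}$ and $\rho t\ge4\sqrt L$. By Lemma 9, every point lies in $F$ with probability at most $f=O(\rho^{-4}e^{-\rho t/32})$. Thus
$$f/\rho=O\big(L^{5/2}e^{-\sqrt L/8}\big)=O(L^{-2}).$$
It follows that $\mathbb E|B|=O(\rho|A|)$ and $\mathbb E|N_1|=O(m/\varepsilon)$.

The containers do not depend on $S$. If a container $Q$ of scale $s$ is crowded, then $|S\cap Q|\ge2C_1\rho s$ or $|F\cap Q|\ge C_1\rho s$. Recall that $|Q|\le C_1s$ and $s\ge t$. The Chernoff bound for the first event and Markov's inequality for the second give
$$\Pr[Q\text{ is crowded}]\le e^{-C_1\rho s/3}+f/\rho=O(L^{-2}).$$

Since $|A|/t\le2/\varepsilon$, there are $O(L)$ scales. At each scale, the containers have total size at most $C_1^2|A|=O(L/\varepsilon)$. Hence $\mathbb E|N_2|=O(1/\varepsilon)$. ∎

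Choosing an outcome whose size is at most its expectation proves the upper bound.

**Theorem 13.** For halfspaces in $\mathbb R^3$, and hence for disks in the plane, every finite point set with any number of groups has an α-locally fair ε-net of size $O((1+\alpha^2L)/\varepsilon)$. By Theorem 6, this is optimal up to a constant factor, already for unit disks and two equal groups.

## 5 Locally Fair ε-nets for Boxes and Rectangles

A box has two opposite corners that can move independently. One can select a part of the tree while the other selects a satellite. No hub is needed, so the lower bounds lose only one factor α.

### 5.1 Boxes in $\mathbb R^3$

**Construction.** Use $h,n,w,M$ and the tree of Section 4.1. Put $H=4^h$, and identify the leaves with $0,\dots,H-1$ by reading them in binary. The leaves below a node $v$ form an integer interval $[a_v,b_v)$. Let $\mu_v=(a_v+b_v)/2$. Then
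$$v\in D(z)\iff a_v\le z<\mu_v,\qquad v\in U(z)\iff\mu_v\le z<b_v.$$

Place the red cluster of $v$ at $(a_v,\mu_v,b_v)$. For $j=1,\dots,M$, place a satellite of $hw$ *blue* points at $(-1,\,-j,\,H+M+1-j)$. Add distant points until each color has $n/2$.

All sites and all box corners below have integer coordinates. Enlarging the boxes by $1/4$ therefore lets each cluster consist of distinct points.

**Lemma 14.** On this point set, every α-locally fair ε-net for boxes has at least $M\alpha h/3$ points.

*Proof.* The box $[0,z]\times[z+1,H]\times[0,H]$ contains exactly the clusters of $D(z)$. By Lemma 4, the net has at least $h$ points in the clusters of some $U(z)$. For each $j$, the box
$$[-1,H]\times[-j,z]\times[z+1,\,H+M+1-j]$$
contains exactly the clusters of $U(z)$ and satellite $j$. It has $hw\ge\varepsilon n$ blue points, and their share is at least $1/3$. So the net has at least $\alpha h/3$ points in every satellite. ∎

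**Lemma 15.** For boxes in $\mathbb R^3$, every finite point set with any number of groups has an α-locally fair ε-net of size $O((\ln L+\alpha L)/\varepsilon)$.

*Proof.* Take $A$ and $t$ from Section 4.2, and put $u=8C_0\alpha L+4096\ln L$. If $u/t>1/2$, return $A$, whose size is at most $4u/\varepsilon$. Otherwise put $\rho=u/t$, so that $\rho\ge8\alpha$.

We split boxes into octants, as in [4]. Replace the coordinates of $A$ by their ranks, breaking ties arbitrarily. Every box trace remains a box trace. Call an integer interval *anchored* if it is a prefix or suffix of a dyadic interval, and call a product of three such intervals an *anchored box*. Every interval is a disjoint union of at most two anchored intervals. So every box is a disjoint union of at most eight anchored boxes.

An anchored box is the intersection of a dyadic box with an octant, in one of eight orientations. For integers,
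$$x\le a,\ y\le b,\ z\le c\iff4^{x-a}+4^{y-b}+4^{z-c}\le3.$$
Thus octants of one orientation become halfspaces under $(x,y,z)\mapsto(4^x,4^y,4^z)$, and they are $\varphi_0$-sparse. The other orientations follow by reflection. Each point lies in $O(\log^3(2|A|))=O(L^3)$ dyadic boxes. Summing over dyadic boxes shows that anchored boxes are $O(L^3)$-sparse.

Sample $S\subseteq A$ at rate ρ. For each $G\in\mathcal G$, apply Lemma 9 to anchored boxes on $A\cap G$, with $q=t/16$ and $\eta=1/2$. Let $B$ be the union of $S$ and all repair sets. Since $1/\rho\le C_0L$, each point is in a repair set with probability
$$O(L^3\rho^{-4}e^{-u/512})=O(1/L).$$
Hence some outcome has $|B|=O(u/\varepsilon)$.

Let $P$ be a large piece, and split $A\cap P$ among at most eight anchored boxes. The parts with fewer than $t/16$ points hold at most half of $A\cap P$. Applying Lemma 9(i) to the other parts gives
$$|B\cap P|\ge\tfrac\rho4\,|A\cap P|\ge2\alpha\,|A\cap P|.$$
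No rate exceeds 1, so Lemma 8 applies to every $N$ with $B\subseteq N\subseteq A$. ∎

The term $\Omega((\ln L)/\varepsilon)$ comes from Theorem 3, with the points split into two equal groups in any way. Together with Lemmas 14 and 15, this gives the following.

**Theorem 16.** For boxes in $\mathbb R^3$, the worst-case size of a smallest α-locally fair ε-net is $\Theta((\ln L+\alpha L)/\varepsilon)$. The upper bound allows any number of groups, and the lower bound holds for two equal groups.

### 5.2 Rectangles in the Plane

Lemma 15 also applies to rectangles. For the lower bound, additional groups take the place of the third coordinate. We use the tree hypergraph of paths and sibling sets from [13].

**Construction.** Let $2\le k\le\frac12\varepsilon^{-1/2}$. In this subsection, $h$ is the largest integer with $h\le k/2$ and $h^h\le\varepsilon^{-1/2}$. Thus $h=\Theta(\min\{k,L/\ln L\})$. Let $n\ge h/\varepsilon$ be a multiple of $k$, and put $w=\lceil\varepsilon n/h\rceil$ and $H=h^h$. Again $\varepsilon n\le hw\le2\varepsilon n$.

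Take the complete $h$-ary tree of depth $h$, with leaves $0,\dots,H-1$ from left to right. Let $[a_v,b_v)$ be the interval of leaves below a vertex $v$. For each vertex $v$ of depth $i\in\{1,\dots,h\}$, place $w$ points of group $i$ at $(a_v,b_v)$. Each of these groups receives at most $Hw\le2\sqrt\varepsilon\,n\le n/k$ points.

Give each of the groups $h+1,\dots,k$ exactly $\lfloor1/(2\varepsilon k)\rfloor$ satellites of $hw$ points. This also uses at most $n/k$ points per group. The total number of satellites is $M'\ge1/(8\varepsilon)$. Place satellite $j$ at $(-j,\,H+M'+1-j)$.

Add distant points until each group has $n/k$. As before, the points of each cluster can be made distinct.

**Theorem 17.** For $2\le k\le\frac12\varepsilon^{-1/2}$, there are planar point sets with $k$ equal groups on which every α-locally fair ε-net for rectangles has size
$$\Omega\Big(\frac\alpha\varepsilon\min\Big\{k,\frac L{\ln L}\Big\}\Big).$$

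*Proof.* Let $N$ be such a net, and let $v$ be a vertex of depth $i<h$. In the rectangle $[a_v,b_v-1]\times[a_v+1,b_v]$, the points of group $i+1$ are exactly the clusters of the children of $v$. They number $hw\ge\varepsilon n$, so local fairness forces $N$ to meet one of these clusters.

Descending from the root, we find a leaf $z$ such that $N$ meets all $h$ clusters on the path to $z$. The rectangle $[-j,z]\times[z+1,\,H+M'+1-j]$ contains exactly these clusters and satellite $j$. The satellite's group does not occur on the path. It has $hw\ge\varepsilon n$ points in the rectangle, and its share is $1/2$. So $N$ has at least $\alpha h/2$ points in each of the $M'$ satellites. ∎

## 6 Adding Exact Demographic Parity

For fixed group proportions, the nets above can also meet the global requirement of [1].

**Proposition 18.** Fix positive rationals $\tau_1,\dots,\tau_k$ with sum 1, and suppose that $|X_c|=\tau_cn$ for all $c$. Then the nets of Theorem 13 and Lemma 15 can also be required to satisfy demographic parity exactly. The hidden constants then depend on τ.

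*Proof.* We first make $A$ satisfy demographic parity. Choose a sufficiently large $\lambda=O(L/\varepsilon)$ such that every $\lambda\tau_c$ is an integer. If $\lambda>n$, take $A=X$. Otherwise apply Theorem 1 within each $X_c$, with $\delta=1/20$ and sample size $\lambda\tau_c$, and let $A$ be the union. Summing over the groups, every piece $P$ satisfies
$$\big||A\cap P|-\sigma|P|\big|\le\sigma(|P|+\varepsilon n)/20,$$
which implies (1).

We may return $A$ whenever it meets the size bound. This covers all cases in which the earlier constructions return $A$. It also covers $\varepsilon>\min_c\tau_c$, since then $L=O(1)$.

In the remaining cases, let $N_0$ be the net constructed earlier. Choose an integer $s=O(|N_0|)$ such that every $s\tau_c$ is an integer and is at least $|N_0|$. We try to pad each group $c$ to exactly $s\tau_c$ points.

For boxes, we may pad with any points of $A$. If some group has too few, then $|A|<s$, and we return $A$.

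For halfspaces, Lemma 11 lets us pad with any points of $B$. Each $X_c$ is a large piece, so (2) gives $|B\cap X_c|\ge\rho\tau_c|A|/2$. If padding fails, then $\rho|A|=O(s)=O(m/\varepsilon)$, and therefore
$$\rho t=O(1+\alpha\rho t).$$
Hence $\alpha=\Omega(1)$ or $\rho t=O(1)$, where α is the value used in Section 4.3. In the second case, either $\rho=1$ and $t=O(1)$, or $4\sqrt L\le u=O(1)$. In every case $|A|=O((1+\alpha^2L)/\varepsilon)$, and we return $A$. ∎

## 7 Related Work and Applications

**Fair summaries.** Fair ε-nets, ε-samples and geometric hitting sets were introduced in [1]. That paper's negative result concerns ε-samples with custom group ratios, which may fail to exist. Zhou et al. [2] removed the logarithmic dependence on the number of groups from the sampling bound. They also proved a lower bound of $\Omega(\Gamma/\varepsilon)$ for custom ratios, where Γ measures how far the targets are from the input proportions. Both papers constrain only the overall composition of the summary. Shetiya et al. [17] consider the fairness of a single range query and obtain it by changing the query. Here the queries are unchanged, and one summary must serve them all.

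**Small nets and colorings.** The bounds for ordinary nets in Table 1 are from [3, 4, 5]. The trees in our lower bounds come from work on indecomposable coverings [11, 12, 13], where they show that certain geometric hypergraphs are not two-colorable. The ordering argument of Lemma 9 and the iteration in Lemma 10 follow Varadarajan [14] and Chan, Grant, Könemann and Sharpe [15]. Bansal and Pruhs [16] extended that method to multiple covers. What we add is the use of fairness to spread one crowded range over the data, and the two-level construction that shows the resulting factor $\alpha^2$ to be optimal.

**Applications.** The range families studied here are those used in [1]: rectangles and boxes for map windows and database queries, disks of fixed radius for neighborhood hitting, and halfspaces for ranking queries. For neighborhood hitting with constant α, Theorem 6 shows that no geometric construction beats a random sample by more than a constant factor in the worst case.

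## 8 Conclusion

For $\alpha\le4/5$, we determined the worst-case size of α-locally fair ε-nets for disks, halfspaces in $\mathbb R^3$ and boxes in $\mathbb R^3$, up to constant factors. For constant α, all three families need the full $\frac1\varepsilon\log\frac1\varepsilon$ points, even with two equal groups.

Planar rectangles are not fully settled. With many groups, a factor $\log\log\frac1\varepsilon$ separates our bounds. With two groups and constant α, we know only that the answer lies between $\frac1\varepsilon\log\log\frac1\varepsilon$ and $\frac1\varepsilon\log\frac1\varepsilon$. We also leave open the dependence on $1-\alpha$ as α tends to 1.
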